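# A Short Proof of the Equilibrium-or-Collapse Theorem for Power Systems with Constant Power Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state voltages of several power system models with constant power loads are the positive equilibria of $\dot x=-Ax-\operatorname{stack}(b_i/x_i)+w$. Here $A$ is symmetric positive definite with nonpositive off-diagonal entries, and every $b_i$ is nonzero. Assuming that all equilibria are hyperbolic, Matveev, Machado, Ortega, Schiffer and Pyrkin proved a dichotomy. Either every solution collapses in finite time, or there are finitely many equilibria, including a greatest one that is stable and attracts all states above it. When the $b_i$ have a common sign, no other equilibrium is stable. One trajectory, started in an explicit set, decides between the two cases. We give a short, self-contained proof of all these statements under the same assumptions, using one algebraic identity and two elementary lemmas. The argument also gives the sharp bound $2^n$ on the number of equilibria in dimension $n$.

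## I. Introduction

A constant power load draws more current when its voltage falls. A network feeding such loads may therefore have several steady states, or none [1]. Matveev *et al.* [2], [3] studied this problem for decoupled AC networks, multi-terminal HVDC networks and DC microgrids. They wrote the steady-state equations in a common form $f(x)=0$ and analyzed the ordinary differential equation (ODE) $\dot x=f(x)$. Their main theorem consists of Propositions II.1 and II.2 of [2]. Its proof passes through thirteen auxiliary statements and uses hyperplane separation, the construction of a retraction, and the theorems of Perron–Frobenius, Danskin and Brouwer.

Parts of the theorem have since been obtained by other means. Jeeninga, De Persis and van der Schaft [4], [5] showed that a feasible DC grid has a unique semi-stable operating point, and that it is the high-voltage one. They allow loads of both signs, but their model has $w\ge0$. Comănescu used fixed point methods for two classes of systems, which in the present setting correspond to $b\ge 0$ [6] and $b\le 0$ [7]. These results concern the algebraic equation and do not give the assertions about trajectories of the ODE.

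This paper proves the whole theorem under its original hypotheses (Assumptions II.1 and II.2 below), with arbitrary $w$ and loads of mixed signs. The tool is a symmetric *secant matrix* $M(x,y)$ satisfying $f(x)-f(y)=-M(x,y)(x-y)$. Its counterpart for the fixed point map is central to [6], which is the closest earlier work in method. Three observations shorten the proof.

**C1.** Every point of the set of initial states proposed in [2] lies above every equilibrium. Dominance and attraction then follow by comparison of solutions, and no absorbing set is needed.

**C2.** The loads affect only the diagonal of $M$. For any signs of the loads, a trajectory decreasing to the greatest equilibrium therefore certifies its stability.

**C3.** The matrix $M$ is singular at each pair of distinct equilibria. This gives both the bound $2^n$ and, for loads of one sign, the uniqueness of the stable equilibrium.

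Section II states the results, Section III compares the proof with earlier ones, and Section IV concludes. The complete proof is in Appendices A and B.

**Notation.** Vector inequalities, strict or not, hold in every component, and $\mathcal K_+^n:=\{x\in\mathbb R^n:x>0\}$. The column with entries $p_i$ is $\operatorname{stack}(p_i)$, the all-ones column is $\mathbf 1$, and $\langle a\rangle:=\max\{a,0\}$. The symbols $\succ$ and $\succeq$ refer to definiteness of symmetric matrices. A *Z-matrix* is a real square matrix with nonpositive off-diagonal entries.

## II. Analysis of the ODE

Given $A\in\mathbb R^{n\times n}$ and $b,w\in\mathbb R^n$, consider

$$
\dot x=f(x):=-Ax-\operatorname{stack}\Big(\frac{b_i}{x_i}\Big)+w,\qquad x\in\mathcal K_+^n. \tag{1}
$$

Each solution is taken on its maximal forward interval $[0,t_f)$.

**Assumption II.1.** $A$ is a symmetric positive definite Z-matrix, and no $b_i$ is zero.

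For $x,y\in\mathcal K_+^n$, define the symmetric Z-matrix

$$
M(x,y):=A-\operatorname{diag}\Big(\frac{b_i}{x_iy_i}\Big).
$$

Since $1/y_i-1/x_i=(x_i-y_i)/(x_iy_i)$, we have

$$
f(x)-f(y)=-M(x,y)(x-y),\qquad \nabla f(x)=-M(x,x). \tag{2}
$$

### A. The scalar case

Let $n=1$, and suppose that there are two equilibria $\bar x_u<\bar x_s$. They are the roots of $Ax^2-wx+b$, so their product is $b/A$. Thus $b>0$ and $M(\bar x_u,\bar x_s)=0$. As $M$ increases in both arguments,

$$
M(\bar x_u,\bar x_u)<0<M(\bar x_s,\bar x_s).
$$

Hence the lower equilibrium is unstable and the upper one is stable. In higher dimensions, $\det M$ vanishes in place of $M$.

### B. The hyperbolicity assumption

**Assumption II.2.** Every equilibrium $\bar x$ of (1) is hyperbolic. By symmetry of the Jacobian, this means $\det M(\bar x,\bar x)\ne0$.

This holds for almost every $w$ [2, Lemma II.1], although we do not use that fact.

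### C. Main results

**Definition II.1.** A solution *collapses* if $t_f<\infty$, at least one coordinate $x_i(t)$ tends to $0$ as $t\to t_f$, and every such coordinate has $b_i>0$ and $\dot x_i(t)\to-\infty$. An equilibrium $\bar x$ is *globally attractive from the right* if all solutions with $x(0)\ge\bar x$ have $t_f=\infty$ and tend to $\bar x$.

**Proposition II.1.** Under Assumptions II.1 and II.2, exactly one of the following holds.

- **s.1)** The system (1) has no equilibrium, and all its solutions collapse.
- **s.2)** The number of equilibria is between $1$ and $2^n$. One of them, $\bar x_{\max}$, satisfies $\bar x_{\max}\ge\bar x$ for every equilibrium $\bar x$. It is globally attractive from the right and locally exponentially stable, with $\nabla f(\bar x_{\max})\prec0$.

If s.2) holds and the $b_i$ have a common sign, then every equilibrium other than $\bar x_{\max}$ is unstable.

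The second proposition tells the two cases apart.

**Definition II.2.** A solution is *characteristic* if it starts in

$$
\mathcal E:=\Big\{y\in\mathcal K_+^n:\ Ay>\operatorname{stack}\Big(\langle w_i\rangle+\frac{\langle -b_i\rangle}{y_i}\Big)\Big\}. \tag{3}
$$

**Proposition II.2.** Under Assumptions II.1 and II.2, the following hold.

- **I)** The set $\mathcal E$ is nonempty.
- **II)** Every characteristic solution $y(\cdot)$ satisfies $\dot y(t)<0$ on $[0,t_f)$.
- **III)** Either **(i)** all characteristic solutions collapse, or **(ii)** all are defined on $[0,\infty)$ and tend to the same point of $\mathcal K_+^n$.
- **IV)** In case (i), s.1) holds.
- **V)** In case (ii), s.2) holds and the common limit is $\bar x_{\max}$.

These are the two propositions of [2], with finiteness sharpened to an explicit bound. Both are proved in Appendix B.

### D. Further properties

**P1.** The dichotomy between collapse and a greatest equilibrium that attracts from the right does not need Assumption II.2. Neither do claims I)–III). See Steps 1–3 of Appendix B.

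**P2.** The bound $2^n$ is attained. For $A=I$, $b=2\cdot\mathbf 1$ and $w=3\cdot\mathbf 1$, the equilibria form the set $\{1,2\}^n$, and all are hyperbolic.

**P3.** The sign condition in Proposition II.1 cannot be deleted. Take

$$
A=\begin{bmatrix}10&-8\\-8&7\end{bmatrix},\qquad b=\begin{bmatrix}64\\-5\end{bmatrix},\qquad w=\begin{bmatrix}48\\-30\end{bmatrix}.
$$

With $x_1=4u$, the equation $f_1=0$ gives $x_2=5u+2/u-6$. The equation $f_2=0$ then becomes

$$
(u-1)(u-2)(15u^2-33u+14)=0.
$$

The roots are simple, so Assumption II.2 holds. At the equilibria $(4,1)$ and $(8,5)$, the matrix $M(\bar x,\bar x)$ has positive diagonal, and its determinant is $8$ and $4/5$, respectively. Both equilibria are therefore stable.

## III. Comparison with Earlier Proofs

The table refers to the preprint [2]. The proofs in the journal version [3] were not available for this comparison.

| Assertion | Argument in [2] | Argument here |
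|---|---|---|
| $\mathcal E\ne\emptyset$ | Separation of cones | Lemma A.1(b) |
| Common limit, dominance, attraction | Absorbing set from Danskin's theorem, then comparison | Lemma A.1(b), then comparison |
| Stability of $\bar x_{\max}$ | Invariant orthants, irreducible blocks, Perron–Frobenius | Lemma A.1(b) and (2) |
| Only one stable equilibrium | Basins of attraction, a retraction, Brouwer's theorem, an infinite family of equilibria | One matrix inequality |
| Finiteness | Lower bounds, compactness, local inversion | A dimension count |

Several ingredients are borrowed. All of them are proved below.

- Comparison with characteristic solutions, and the estimate of $x_i^2$ in Lemma A.2, come from [2].
- Lemma A.1 is textbook material on M-matrices [8, Ch. 6] and monotone systems [9, Ch. 3].
- Comănescu [6, Theorems 3.2–3.5] bounds the spectral radius of a secant matrix along a monotone iteration and passes to the limit. He also compares secant matrices at ordered fixed points. Steps 4 and 5 are versions of these arguments. His secant matrix must be entrywise nonnegative, which here forces $b\ge0$, and his comparison assumes irreducibility. With the symmetric matrix $M$, Step 4 needs no sign condition, and neither step needs irreducibility.
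- The number $2^n$ is Bézout's bound for the $n$ quadratic equations $x_if_i(x)=0$, and $\det M$ is a form of the classical Bezoutian. Step 6 derives the bound directly, by the diagonal criterion for linear independence familiar from combinatorics [10].

## IV. Conclusions

Under its original assumptions, the theorem of [2] follows from the identity (2), a positivity lemma for Z-matrices and a scalar estimate near the boundary of the orthant. The same matrix $M$ orders the trajectories, certifies stability and counts the equilibria.

## Appendix A. Two Technical Facts

We use three standard results on ODEs [11]:

- Picard iteration converges on compact intervals for a linear system with continuous coefficients.
- A solution of (1) that stays in a compact subset of $\mathcal K_+^n$ has $t_f=\infty$.
- An equilibrium is locally exponentially stable if all eigenvalues of its Jacobian have negative real part, and unstable if one has positive real part.

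**Lemma A.1.**

(a) Let $\dot h=-Z(t)h$ on $[0,T]$, where $Z(t)$ is a Z-matrix depending continuously on $t$. If $h(0)\ge0$, then $h(t)\ge0$ on $[0,T]$. The same holds with strict inequalities.

(b) Let $Z$ be a symmetric Z-matrix, and let $Zh>0$. Then $h>0$ if and only if $Z\succ0$.

*Proof.* (a) Choose $c$ so that $N(t):=cI-Z(t)$ has nonnegative entries on $[0,T]$. The function $u(t):=e^{ct}h(t)$ solves

$$
u(t)=h(0)+\int_0^tN(s)u(s)\,ds.
$$

All Picard iterates started from the constant $h(0)\ge0$ are at least $h(0)$. Hence $h(t)\ge e^{-ct}h(0)$.

(b) If $Z\succ0$, then $h=\int_0^\infty e^{-tZ}Zh\,dt$, and the integrand is positive by (a).

Conversely, let $h>0$, and let $v$ be a real eigenvector of $Z$ with eigenvalue $\lambda$. Rescale $v$, changing its sign if necessary, so that $v\le h$ and $v_i=h_i$ for some $i$. Since $Z$ is a Z-matrix, $\lambda h_i=(Zv)_i\ge(Zh)_i>0$. Thus $\lambda>0$. ∎

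By (2), the difference $h=y-x$ of two solutions of (1) satisfies $\dot h=-M(y,x)h$. Also, $\ddot y=-M(y,y)\dot y$. Part (a) therefore gives, as long as the solutions exist,

$$
x(0)\le y(0)\ \Rightarrow\ x(t)\le y(t),\qquad x(0)<y(0)\ \Rightarrow\ x(t)<y(t), \tag{4}
$$

$$
\dot y(0)<0\ \Rightarrow\ \dot y(t)<0. \tag{5}
$$

**Lemma A.2.** Under Assumption II.1, a bounded solution of (1) either collapses, or stays in a compact subset of $\mathcal K_+^n$ and has $t_f=\infty$.

*Proof.* If every coordinate has a positive infimum, the second alternative holds. Otherwise, let $i$ be any index with $\inf_t x_i(t)=0$. By (1),

$$
\frac{d}{dt}x_i^2=-2b_i+2x_i\,(w-Ax)_i .
$$

Since the solution is bounded, there is $\varepsilon\in(0,x_i(0))$ such that the last term has modulus at most $|b_i|$ whenever $x_i\le\varepsilon$. At the first time $t_0$ with $x_i(t_0)=\varepsilon$, the left side is nonpositive. This excludes $b_i<0$. So $b_i>0$, and

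$$
\frac{d}{dt}x_i^2\le-b_i\qquad\text{whenever } x_i\le\varepsilon .
$$

Consequently $x_i$ cannot rise above $\varepsilon$ again, and this inequality holds throughout $[t_0,t_f)$. It follows that $t_f\le t_0+\varepsilon^2/b_i$, that $x_i$ decreases to its infimum $0$, and that $\dot x_i\le-b_i/(2x_i)\to-\infty$. ∎

## Appendix B. Proofs of Propositions II.1 and II.2

**Step 1: the set $\mathcal E$.** By Lemma A.1(b), $z:=A^{-1}\mathbf 1>0$. For $y=\mu z$, the left side of the inequality in (3) is $\mu\mathbf 1$, while the right side stays bounded as $\mu\to\infty$. So $\mathcal E$ contains points above any given vector, which proves I).

Every $y\in\mathcal E$ has $f(y)<0$, so (5) proves II).

Now let $y\in\mathcal E$, and let $\bar x$ be an equilibrium. Then $A\bar x\le\operatorname{stack}(\langle w_i\rangle+\langle-b_i\rangle/\bar x_i)$. Subtracting this from the inequality in (3) gives

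$$
\Big[A+\operatorname{diag}\Big(\frac{\langle-b_i\rangle}{y_i\bar x_i}\Big)\Big](y-\bar x)>0 .
$$

The bracket is a symmetric positive definite Z-matrix, so $y>\bar x$ by Lemma A.1(b). By (4), every characteristic solution $y(\cdot)$ and every equilibrium $\bar x$ satisfy

$$
y(t)>\bar x\qquad\text{on }[0,t_f). \tag{6}
$$

**Step 2: characteristic solutions.** A characteristic solution is positive and decreasing, hence bounded. By Lemma A.2, it either collapses or converges, as $t\to\infty$, to some $y_\infty>0$. In the latter case $\dot y(t)\to f(y_\infty)$, and boundedness forces $f(y_\infty)=0$.

If there is no equilibrium, all characteristic solutions must therefore collapse. If there is an equilibrium, (6) shows that none collapses, and that each limit is an equilibrium dominating all equilibria. Only one point can have this property, and we call it $\bar x_{\max}$. This proves III), and shows that case (ii) occurs exactly when an equilibrium exists.

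**Step 3: other solutions.** Given any solution $x(\cdot)$, use Step 1 to choose a characteristic solution with $y(0)\ge x(0)$. By (4) and II), $0<x(t)\le y(t)\le y(0)$ while both exist.

Suppose there is no equilibrium. Then some $y_i(t)$ tends to $0$ at a finite time $T$. The solution $x(\cdot)$ cannot be defined at $T$, since $x_i(T)$ would vanish. It is thus bounded and has $t_f\le T$, so it collapses by Lemma A.2. This gives s.1) and IV).

From now on, suppose that equilibria exist. If $x(0)\ge\bar x_{\max}$, then (4) gives

$$
\bar x_{\max}\le x(t)\le y(t)\le y(0).
$$

Hence $x(\cdot)$ is defined on $[0,\infty)$, and it tends to $\bar x_{\max}$ because $y(\cdot)$ does. So $\bar x_{\max}$ is globally attractive from the right.

**Step 4: stability of $\bar x_{\max}$.** Along a characteristic solution, (2) and II) give

$$
M\big(y(t),\bar x_{\max}\big)\,\big(y(t)-\bar x_{\max}\big)=-\dot y(t)>0 .
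$$

Since $y(t)-\bar x_{\max}>0$ by (6), Lemma A.1(b) yields $M(y(t),\bar x_{\max})\succ0$. Letting $t\to\infty$, we obtain $M(\bar x_{\max},\bar x_{\max})\succeq0$. This matrix is nonsingular by Assumption II.2. Thus $\nabla f(\bar x_{\max})\prec0$, and $\bar x_{\max}$ is locally exponentially stable.

**Step 5: loads of one sign.** By (2),

$$
\det M(\bar x,\bar x')=0\qquad\text{for distinct equilibria }\bar x,\bar x'. \tag{7}
$$

If $b<0$, then $M(x,y)\succeq A\succ0$ for all $x,y>0$. By (7), there is no second equilibrium.

If $b>0$ and $\bar x\ne\bar x_{\max}$ is an equilibrium, then $\bar x\le\bar x_{\max}$ gives

$$
M(\bar x,\bar x)\preceq M(\bar x,\bar x_{\max}).
$$

The right side is singular by (7), so the left side is not positive definite. Being nonsingular, it has a negative eigenvalue. Hence $\nabla f(\bar x)$ has a positive eigenvalue, and $\bar x$ is unstable.

**Step 6: the number of equilibria.** Let the signs of the $b_i$ again be arbitrary. Given distinct equilibria $\bar x^1,\dots,\bar x^m$, put $p_k(x):=\det M(x,\bar x^k)$. By (7) and Assumption II.2, $p_k(\bar x^l)\ne0$ exactly when $k=l$. So $p_1,\dots,p_m$ are linearly independent.

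Row $i$ of $M(x,\bar x^k)$ is an affine function of $1/x_i$ alone. Each $p_k$ therefore lies in the span of the $2^n$ functions $\prod_{i\in S}x_i^{-1}$, where $S\subseteq\{1,\dots,n\}$. Hence $m\le2^n$.

Steps 2, 3, 4 and 6 give s.2) and V), and Step 5 gives the last assertion of Proposition II.1. Both propositions are proved. ∎
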